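\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KG}{K_{\rm Gin}}

\begin{document}

\title{A Short Proof of Bulk Universality for the Symplectic Ginibre Ensemble away from the Real Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bulk of the spectrum and away from the real axis, the symplectic Ginibre ensemble has the same limiting $k$-point correlation functions and the same spacing distribution as the complex Ginibre ensemble. We give a short proof of this result of Akemann, Kieburg, Mielke and Prosen, starting from the joint eigenvalue density. It uses neither skew-orthogonal polynomials nor a differential equation for their kernel. The square of a correlation function is a determinant built from the inverse of one tridiagonal matrix, evaluated between truncated coherent states, and these states are approximate eigenvectors of that matrix. For $N\times N$ matrices with mean level spacing of order one, the correlation functions converge uniformly at macroscopic distance from the edge and at distance at least $N^{\varepsilon}$ from the real axis, for any fixed $\varepsilon>0$.
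\end{abstract}

\paragraph{Introduction.}
The distance between neighbouring levels is a standard test for chaos in a quantum system. For a Hamiltonian one expects Poisson statistics when the dynamics is integrable \cite{BT} and random matrix statistics when it is chaotic \cite{BGS}, with a repulsion that depends on the symmetry class. Dissipation moves the spectrum into the complex plane. For this situation Grobe, Haake and Sommers \cite{GHS} proposed as the signature of chaos the spacing distribution of the complex Ginibre ensemble (GinUE) \cite{Ginibre},
\begin{equation}\label{spacing}
p_{\rm GinUE}(s)=-\frac{d}{ds}\prod_{m=1}^{\infty}\frac{\Gamma(m+1,s^2)}{m!},
\qquad \Gamma(m+1,x)=\int_x^\infty t^me^{-t}\,dt .
\end{equation}

The spectrum of a Liouville operator is symmetric under complex conjugation. This symmetry is absent in the GinUE and present in the real and symplectic Ginibre ensembles (GinOE and GinSE), so one has to know that it does not affect the local statistics in the bulk away from the real axis. Borodin and Sinclair \cite{BS} showed this for the GinOE. For the GinSE it is the analytical result of Akemann, Kieburg, Mielke and Prosen \cite{AKMP}, obtained in their study of boundary driven spin chains.

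This note concerns the GinSE and has two aims. The first is to derive the result of \cite{AKMP}, for all correlation functions, without solving the ensemble at finite $N$. The second is to deduce the convergence of the spacing density to \eqref{spacing}, using a bound that the same argument supplies. We state the results, explain the idea and compare it with earlier work. Complete proofs follow in the supplement.

\paragraph{Universality away from the Real Axis.}
An $N\times N$ matrix from the GinSE has $n=2N$ complex eigenvalues, which form conjugate pairs. The $N$ eigenvalues in the upper half-plane $\C_+$ have the unnormalised joint density \cite{Ginibre}
\begin{equation}\label{jpdf}
\mathcal P(z_1,\dots,z_N)=\prod_{i>j}|z_i-z_j|^2|z_i-z_j^*|^2\prod_{l=1}^N|z_l-z_l^*|^2e^{-|z_l|^2}.
\end{equation}
With $Z_N=\int_{\C_+^N}\mathcal P$, their $k$-point correlation functions are
\begin{equation}\label{Rk}
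R_{k,N}(z_1,\dots,z_k)=\frac{N!}{(N-k)!\,Z_N}\int_{\C_+^{N-k}}\mathcal P(z_1,\dots,z_N)\,d^2z_{k+1}\cdots d^2z_N ,
\end{equation}
and $R_{k,N}=0$ for $k>N$. This is the normalisation in which the bulk density is $1/\pi$, as in the limit found in \cite{AKMP}. Letting the $z_l$ range over all of $\C$ would divide $R_{k,N}$ by $2^k$. The bulk correlations of the GinUE are the determinants of the kernel
\begin{equation}
\KG(z,w^*)=\frac1\pi\exp\Big[zw^*-\frac{|z|^2}{2}-\frac{|w|^2}{2}\Big].
\end{equation}

\begin{theorem}
Fix $k\geq1$, $0<\rho<1$ and $\varepsilon>0$, and let
$\Omega_N=\{z:\ |z|^2\leq2N\rho,\ \im z\geq N^\varepsilon\}$.
Uniformly for $z_1,\dots,z_k\in\Omega_N$,
\begin{equation}\label{main}
R_{k,N}(z_1,\dots,z_k)=\det_{1\leq i,j\leq k}\big[\KG(z_i,z_j^*)\big]+\mathcal O(N^{-\varepsilon/2}).
\end{equation}
In particular, for fixed $z_0\in\C_+$ with $|z_0|<1$, and uniformly for bounded $\xi_1,\dots,\xi_k\in\C$,
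\begin{equation}\label{bulk}
\lim_{N\to\infty}R_{k,N}\big(\sqrt{2N}z_0+\xi_1,\dots,\sqrt{2N}z_0+\xi_k\big)=\det_{1\leq i,j\leq k}\big[\KG(\xi_i,\xi_j^*)\big].
\end{equation}
\end{theorem}

\begin{corollary}
Fix $z_0\in\C_+$ with $|z_0|<1$ and condition on an eigenvalue at $\sqrt{2N}z_0$. The density of the distance $s$ to its nearest neighbour converges to $p_{\rm GinUE}(s)$ as $N\to\infty$, uniformly for bounded $s$.
\end{corollary}

Equation \eqref{bulk} is the universality statement of \cite{AKMP}. Both results carry over to the lower half-plane, because the spectrum and the determinants are invariant under complex conjugation. We have not tried to optimise the error in \eqref{main}.

The idea is the following. Let $v(z)\in\C^n$ consist of the first $n$ components of the oscillator coherent state at $z$. Let $Y_n$ be the upper left $n\times n$ block of the oscillator momentum $Y=i(a^\dagger-a)$, and put $\eta(z)=2\im z$. Up to a factor, $Y_n$ is the moment matrix of \eqref{jpdf}, and de Bruijn's integration formula gives the exact identity
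\begin{equation}\label{square}
\big(\pi^kR_{k,N}(z_1,\dots,z_k)\big)^2=\det_{1\leq p,q\leq2k}\big[v(\zeta_p)^\dagger u(\zeta_q)\big],
\qquad u(z)=\eta(z)\,Y_n^{-1}v(z),
\end{equation}
where $(\zeta_1,\dots,\zeta_{2k})=(z_1,\dots,z_k,z_1^*,\dots,z_k^*)$. In the coherent state at $z$ the momentum has mean $\eta(z)$ and variance one. Far from the real axis $Y_n$ therefore acts on $v(z)$ almost as the number $\eta(z)$, and we shall prove that $u(z)\approx v(z)$. With $v$ in place of $u$, the determinant in \eqref{square} is that of the GinUE at the $k$ points and their mirror images. It factorises into two equal parts, and the theorem follows by taking a square root.

\paragraph{Comparison with Earlier Proofs.}
Hastings \cite{Hastings} found the one- and two-point functions in the bulk by a fermionic mapping. The earlier treatments of general $k$ known to us start from the solution of Mehta \cite{Mehta} and Kanzieper \cite{Kanzieper}. There the moment matrix is inverted with skew-orthogonal polynomials, and $R_{k,N}$ becomes a Pfaffian whose pre-kernel is an explicit double sum. The work then lies in controlling the cancellations in this sum.

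In \cite{AKMP} a differential equation for the sum is derived and integrated. A remainder integral is estimated, and the resulting error function is analysed separately for the different entries of the Pfaffian. Lysychkin \cite{Lysychkin} uses an integral representation and a saddle point analysis, cf.\ \cite{KL}. The closest work is the recent paper of Atacan, Ayg\"un and Lee \cite{AAL}, whose theorems also cover the edge, the real axis and products of induced matrices. Away from the real axis they use the differential equation without integrating it. They determine the asymptotics of its inhomogeneous terms, prove that the rescaled pre-kernels are locally bounded, and remove the derivative terms by Cauchy's estimates. For a single matrix their differential operator is $\partial_z-z$, up to scaling, and this is how $-iY$ acts on the sequence $(z^m/\sqrt{m!})_m$. Their last step is thus the analytic counterpart of our approximate eigenvalue equation.

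The simplification here is that the inverse of the moment matrix is never computed. All we need to know about it is the crude bound $\|Y_n^{-1}\|\leq\sqrt n$. This removes the skew-orthogonal polynomials, the double sum, its differential equation and the asymptotic analysis of that equation. One estimate for a vector then handles all entries of \eqref{square} together.

The ingredients are classical. Identity \eqref{square} is a squared form of Kanzieper's general formula \cite[Eqs.~(6)--(9)]{Kanzieper}. We derive it by the opening step of his argument, which follows Tracy and Widom \cite{TW}. The tridiagonal form of the moment matrix is known from \cite{Mehta}, and for coherent states we refer to \cite{Bargmann,Glauber}. That an operator acts on a coherent state approximately as its symbol is a familiar principle of Berezin--Toeplitz quantisation \cite{Berezin}.

\paragraph{Conclusions.}
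The agreement between GinSE and GinUE in the bulk away from the real axis follows from two facts. The moment matrix of the GinSE has no very small eigenvalue, and coherent states far from the real axis are its approximate eigenvectors. The argument does not reach the edge, where the truncation of the coherent states matters. Nor does it apply at bounded distance from the real axis, where the two ensembles differ. For other weights symmetric under conjugation, the moment matrix is again a compression of multiplication by $2\im z$. It would be interesting to establish the two facts in that setting, where skew-orthogonal polynomials are rarely explicit.

\appendix
\section*{Supplementary Material}

\section{Proof of Bulk Universality}

Throughout, $n=2N$ and $\eta(z)=2\im z=i(z^*-z)$. Components are numbered from $0$, and $\C^n$ is identified with the first $n$ coordinates of $\ell^2$. We write $\|\cdot\|$ for the $\ell^2$ norm and the associated operator norm.

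\subsection{Coherent States and the Ginibre Kernel}

The coherent state $\psi(z)$ is the unit vector with components
\begin{equation}
\psi_m(z)=e^{-|z|^2/2}\frac{z^m}{\sqrt{m!}},\qquad m\geq0,
\end{equation}
and $v(z)=(\psi_0(z),\dots,\psi_{n-1}(z))^T$ is its truncation. The overlaps give the Ginibre kernel,
\begin{equation}\label{overlap}
\psi(w)^\dagger\psi(z)=\pi\KG(z,w^*),\qquad |\psi(w)^\dagger\psi(z)|=e^{-|z-w|^2/2}.
\end{equation}

On rapidly decreasing sequences define $(af)_m=\sqrt{m+1}\,f_{m+1}$ and its adjoint $(a^\dagger f)_m=\sqrt m\,f_{m-1}$. Then $[a,a^\dagger]=1$ and $a\psi(z)=z\psi(z)$. The functions $\psi_m$ are orthonormal with respect to $d^2z/\pi$, so $\int_\C z\,\psi\psi^\dagger\,d^2z/\pi=a$ entry by entry. Combining this with its adjoint gives
\begin{equation}\label{Y}
Y:=i(a^\dagger-a)=\int_\C\eta(z)\,\psi(z)\psi(z)^\dagger\,\frac{d^2z}{\pi}.
\end{equation}

We also need the standard fact that, for every $j\geq0$,
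\begin{equation}\label{moments}
\big\|(Y-\eta(z))^j\psi(z)\big\|\quad\text{does not depend on }z.
\end{equation}
Indeed, $Y-\eta(z)=i(b^\dagger-b)$ with $b=a-z$. The squared norm is evaluated by commuting every $b$ to the right, which uses only $[b,b^\dagger]=1$, $b\psi(z)=0$ and $\|\psi(z)\|=1$.

\subsection{The Symplectic Ensemble at Finite $N$}

Recall that $Y_n$ is the upper left $n\times n$ block of $Y$.

\begin{lemma}\label{gap}
For even $n$ the matrix $Y_n$ is invertible, and $\|Y_n^{-1}\|\leq\sqrt n$.
\end{lemma}

\begin{proof}
The matrix $Y$ is Hermitian and tridiagonal, with zero diagonal and $|Y_{m,m-1}|^2=m$. Hence $h_m(x)=\det(x-Y_m)$ satisfies $h_{m+1}=xh_m-mh_{m-1}$, with $h_0=1$ and $h_1=x$. These are the monic Hermite polynomials, for which $h_m'=mh_{m-1}$. For even $n$ it follows that
\[
h_n(0)=-(n-1)h_{n-2}(0)\neq0,\qquad h_n'(0)=0,\qquad h_n''(0)=n(n-1)h_{n-2}(0)=-nh_n(0).
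\]
Thus $Y_n$ is invertible and $\|Y_n^{-1}\|^2\leq\Tr Y_n^{-2}=-(h_n'/h_n)'(0)=n$.
\end{proof}

De Bruijn's formula \cite{deBruijn} states that, for a measure $\nu$ and $\C^{2N}$-valued functions $f,g$ with components in $L^2(\nu)$,
\begin{equation}\label{dB}
\int\det\big[f(w_1),g(w_1),\dots,f(w_N),g(w_N)\big]\prod_{l=1}^Nd\nu(w_l)=N!\,\Pf\int\big(fg^T-gf^T\big)\,d\nu .
\end{equation}
The only other property of the Pfaffian we use is $(\Pf A)^2=\det A$.

\begin{lemma}\label{exact}
Identity \eqref{square} holds for all $N,k\geq1$ and all $z_1,\dots,z_k\in\C_+$.
\end{lemma}

\begin{proof}
For $t\geq0$ consider the measure $d\mu_t=d^2w/\pi+t\sum_{l=1}^k\delta_{z_l}$ on $\C_+$, and let $Z(t)=\int\mathcal P\,d\mu_t^{\otimes N}$. Since $\mathcal P$ vanishes when two arguments coincide, each point mass is used at most once. So $Z(t)/Z(0)$ is a polynomial of degree at most $k$, and by \eqref{Rk} its coefficient of $t^k$ is $\pi^kR_{k,N}(z_1,\dots,z_k)$.

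The Vandermonde determinant of $w_1,w_1^*,\dots,w_N,w_N^*$ equals $\prod_l(w_l^*-w_l)\prod_{i>j}|w_i-w_j|^2|w_i-w_j^*|^2$. Hence, up to a non-zero constant,
\[
\mathcal P(w_1,\dots,w_N)\propto\det\big[v(w_1),v(w_1^*),\dots,v(w_N),v(w_N^*)\big]\prod_{l=1}^N\eta(w_l).
\]
Apply \eqref{dB} with $f(w)=v(w)$, $g(w)=v(w^*)$ and $d\nu=\eta\,d\mu_t$. Because $v(w^*)^T=v(w)^\dagger$ and $\eta(w^*)=-\eta(w)$, the matrix in the Pfaffian is
\[
\int_{\C_+}\Big[\eta(w)v(w)v(w)^\dagger+\eta(w^*)v(w^*)v(w^*)^\dagger\Big]d\mu_t(w)
=Y_n+t\sum_{q=1}^{2k}\eta(\zeta_q)v(\zeta_q)v(\zeta_q)^\dagger ,
\]
where we used \eqref{Y}. Let $U$ and $V$ be the $n\times2k$ matrices with columns $u(\zeta_q)$ and $v(\zeta_q)$. The right-hand side is then $Y_n(1+tUV^\dagger)$, and so
\[
\big(Z(t)/Z(0)\big)^2=\det(1+tUV^\dagger)=\det(1+tV^\dagger U).
\]
Comparing the coefficients of $t^{2k}$ gives \eqref{square}.
\end{proof}

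\subsection{The Bulk Limit}

\begin{lemma}\label{approx}
Fix $0<\rho<1$ and $\varepsilon>0$. Then $\|u(z)-\psi(z)\|=\mathcal O(N^{-\varepsilon})$, uniformly for $|z|^2\leq\rho n$ and $|\im z|\geq N^\varepsilon$.
\end{lemma}

\begin{proof}
We drop the argument $z$ and fix an integer $r$ with $(r-2)\varepsilon\geq1/2$. Implied constants depend only on $\rho$ and $\varepsilon$. The weights $|\psi_m|^2$ form a Poisson distribution with mean $|z|^2$, so
\begin{equation}\label{tail}
\sum_{m\geq n-2r}|\psi_m|^2\leq\sum_{m\geq0}\rho^{\,n-2r-m}|\psi_m|^2=\rho^{\,n-2r}e^{(1/\rho-1)|z|^2}\leq\rho^{-2r}\big(\rho e^{1-\rho}\big)^n .
\end{equation}
As $\rho e^{1-\rho}<1$, this is exponentially small in $n$. In particular, so is $\|v-\psi\|$.

Let $1\leq j\leq r$. Since $Y$ is tridiagonal, the vectors $(Y_n-\eta)^jv$ and $(Y-\eta)^j\psi$ agree in all components $m<n-j$. The remaining components of $(Y_n-\eta)^jv$ number at most $j$. They are linear combinations of the $\psi_m$ with $n-2j\leq m<n$, with coefficients $\mathcal O(n^{j/2})$, because the entries of $Y_n-\eta$ have modulus at most $2\sqrt n$. By \eqref{tail} they are exponentially small. Therefore \eqref{moments} gives
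\begin{equation}\label{quasi}
\|B^jv\|=\mathcal O(|\eta|^{-j}),\qquad\text{where } B=1-Y_n/\eta .
\end{equation}

Now $\eta Y_n^{-1}=(1-B)^{-1}$, and the finite geometric series yields
\begin{equation}
u=\eta Y_n^{-1}v=v+Bv+\dots+B^{r-1}v+\eta Y_n^{-1}B^rv .
\end{equation}
By \eqref{quasi} and Lemma~\ref{gap}, $\|u-v\|=\mathcal O\big(|\eta|^{-1}+\sqrt n\,|\eta|^{1-r}\big)$. This is $\mathcal O(N^{-\varepsilon})$ by the choice of $r$.
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $z_1,\dots,z_k\in\Omega_N$. Lemma~\ref{approx} applies to all $2k$ points $\zeta_q$, so the entries in \eqref{square} satisfy
\[
v(\zeta_p)^\dagger u(\zeta_q)=\psi(\zeta_p)^\dagger u(\zeta_q)=\psi(\zeta_p)^\dagger\psi(\zeta_q)+\mathcal O(N^{-\varepsilon}).
\]
By \eqref{overlap} the overlaps on the right have modulus at most $1$, and at most $\exp(-2N^{2\varepsilon})$ when $\zeta_p$ and $\zeta_q$ lie on opposite sides of the real axis. The two diagonal $k\times k$ blocks of overlaps are Gram matrices and are complex conjugates of each other. Both have determinant $\pi^kD$, where $D=\det[\KG(z_i,z_j^*)]\geq0$. Lemma~\ref{exact} thus gives
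\[
R_{k,N}(z_1,\dots,z_k)^2=D^2+\mathcal O(N^{-\varepsilon}).
\]
Since $R_{k,N}$ and $D$ are non-negative, $|R_{k,N}-D|^2\leq|R_{k,N}^2-D^2|$. This proves \eqref{main}.

For \eqref{bulk} choose $|z_0|^2<\rho<1$ and $\varepsilon=1/4$, and put $c=\sqrt{2N}z_0$. For large $N$ all points $c+\xi_i$ lie in $\Omega_N$. The shift by $c$ multiplies $\KG(\xi_i,\xi_j^*)$ by $e^{i\im(c^*\xi_i)}e^{-i\im(c^*\xi_j)}$, and these phases cancel in the determinant.
\end{proof}

\section{Convergence of the Spacing Distribution}

\begin{proof}[Proof of the Corollary]
Keep $c$, $\rho$ and $\varepsilon$ as above. By Lemma~\ref{approx} there is an $N_0$ such that $\|u\|\leq2$ on $\Omega_N$ and on its mirror image for all $N\geq N_0$. The Cauchy--Binet formula, the Cauchy--Schwarz inequality and Hadamard's inequality give
\[
|\det V^\dagger U|\leq\big(\det V^\dagger V\,\det U^\dagger U\big)^{1/2}\leq\prod_{q=1}^{2k}\|v(\zeta_q)\|\,\|u(\zeta_q)\|\leq2^{2k}.
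\]
By Lemma~\ref{exact} we obtain
\begin{equation}\label{dom}
0\leq R_{k,N}\leq(2/\pi)^k\leq1\quad\text{on }\Omega_N^k,\qquad\text{for all }k\geq1\text{ and }N\geq N_0 .
\end{equation}

Let $s$ be bounded and let $N$ be so large that the disc of radius $s$ around $c$ lies in $\Omega_N$. This disc contains none of the eigenvalues in the lower half-plane. Given an eigenvalue at $c$, the others in $\C_+$ have joint density proportional to $\mathcal P(c,\cdot)$. By inclusion--exclusion, the probability that they all avoid the disc is
\begin{equation}\label{hole}
E_N(s)=\sum_{l\geq0}\frac{(-1)^l}{l!}\int_{|\xi_1|,\dots,|\xi_l|<s}\frac{R_{l+1,N}(c,c+\xi_1,\dots,c+\xi_l)}{R_{1,N}(c)}\,d^2\xi_1\cdots d^2\xi_l ,
\end{equation}
and the spacing density is $-E_N'(s)$. Differentiating the $l$-th term gives a factor $l$ and replaces one integral over the disc by an integral over its boundary. By \eqref{dom} and $R_{1,N}(c)\to1/\pi$, the $l$-th term and its derivative are bounded by $C(\pi s^2)^l/l!$ and $Cs(\pi s^2)^{l-1}/(l-1)!$, with $C$ independent of $l\geq1$ and of large $N$. We may therefore apply \eqref{bulk} term by term. It follows that $E_N\to E$ and $E_N'\to E'$ uniformly for bounded $s$, where $E$ is the series \eqref{hole} with the limiting integrands.

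It remains to identify $E$ with the product of \cite{GHS}. Taking the Schur complement of the entry $\KG(0,0)$ shows that the $l$-th limiting integrand is the $l\times l$ determinant of the kernel
\[
\KG(\xi,\xi'^*)-\frac{\KG(\xi,0)\KG(0,\xi'^*)}{\KG(0,0)}=\frac1\pi\sum_{m\geq1}\psi_m(\xi)\psi_m(\xi')^* .
\]
So $E(s)$ is the Fredholm determinant $\det(1-K)$ of the operator $K$ with this kernel on the disc $|\xi|<s$. The $\psi_m$ are orthogonal on the disc. Hence the non-zero eigenvalues of $K$ are the summable numbers
\[
\int_{|\xi|<s}|\psi_m(\xi)|^2\,\frac{d^2\xi}{\pi}=1-\frac{\Gamma(m+1,s^2)}{m!},\qquad m\geq1 .
\]
Thus $E(s)=\prod_{m\geq1}\Gamma(m+1,s^2)/m!$, and $-E'=p_{\rm GinUE}$ by \eqref{spacing}.
\end{proof}

\end{document}
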